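# A NONCONVEX MULTIPLIER RULE FOR DIRECTIONALLY DIFFERENTIABLE LIPSCHITZ MAPPINGS FROM A SEPARABLE SPACE INTO ANY BANACH SPACE

Claude

*Autonomous unpublished manuscript*

Let $F$ be a locally Lipschitz mapping from a separable Banach space into an arbitrary Banach space $Y$, and let $f$ be a locally Lipschitz function on $Y$. We prove that a Lagrange multiplier exists at each local minimum of $f\circ F$ where $F$ is directionally differentiable, or merely has a tangent mapping. The subdifferential used is nonconvex and lies between the approximate subdifferential and that of Clarke. With the approximate subdifferential itself the rule holds if and only if $Y$ is an Asplund space; otherwise it already fails on $\mathbb R^3$.

## 0. Introduction

Consider the problem

$$(\mathcal P)\qquad \text{minimise } g(x)\qquad\text{subject to } x\in C \text{ and } G(x)\in D,$$

with locally Lipschitz data $g\colon X\to\mathbb R$ and $G\colon X\to Y$ and closed sets $C$ and $D$ in Banach spaces. Under a metric regularity condition, a local solution $\bar x$ is also a local minimum of a composition $f\circ F$ of locally Lipschitz mappings. Finding a Lagrange multiplier then amounts to finding $y^*$ with

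$$y^*\in\partial f(F(\bar x))\qquad\text{and}\qquad 0\in\partial(y^*\circ F)(\bar x).\tag{1}$$

Clarke's chain rule [1] contains a convex closure, so it does not lead directly to (1). Jourani and Thibault [9], following Ioffe [6], obtained (1) for the approximate subdifferential in all Banach spaces. They did so by proving

$$\partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(F(\bar x))}\partial_A(y^*\circ F)(\bar x)\tag{2}$$

for strongly compactly Lipschitzian $F$. This hypothesis forces the difference quotients of $F$ in each direction, taken at all base points tending to $\bar x$, to approach a compact set. Variants of it are studied in [7], [16] and [12, Section 3.1.3], and one of them is still assumed in the recent multiplier rule of Mao and Ye [11, Theorem 3.8]. It excludes a mapping as simple as $x\mapsto|x|$ on $L^p[0,1]$. Harder and Wachsmuth [3] found multipliers without such compactness for a class of complementarity problems, using the geometry of reflexive Lebesgue spaces.

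Here we assume only that the locally Lipschitz mapping $F$ has a *tangent mapping*: its difference quotients at the single point $\bar x$ converge along some net of scales. This covers both the strongly compactly Lipschitzian and the directionally differentiable mappings. Formula (2) is false in this class (Example 2.8), and multipliers have to be found in another way. We prove two results.

*If $X$ is separable, then (1) holds for every Banach space $Y$* (Theorem 2.5). The subdifferential $\partial_W$ used here is defined by continuous deformations. It is nonconvex and satisfies $\partial_A\subset\partial_W\subset\partial_c$, so (1) also holds for Clarke's subdifferential $\partial_c$. Neither the separability nor the tangent mapping can be omitted, even for $\partial_c$.

*The rule holds throughout this class with $\partial_A$ if and only if $Y$ is an Asplund space* (Theorem 3.3). For every other $Y$ we construct a counterexample on $\mathbb R^3$. Thus the subdifferential of [9] has to be enlarged for range spaces such as $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$. For strongly compactly Lipschitzian mappings the result of [9] remains the sharper one.

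The main tool is a minimax theorem with no convexity in the minimising variable (Theorem 2.4). It avoids the passage to a weak-star limit of approximate multipliers, which is a step where [9] needs compactness.

## 1. Preliminaries

In what follows $X$ and $Y$ are real Banach spaces, $B_X$ is the closed unit ball of $X$, and $\mathcal F$ is the family of finite dimensional subspaces of $X$. "Lipschitz at $\bar x$" means Lipschitz on a neighbourhood of $\bar x$. For a real function $\varphi$ which is Lipschitz at $x$, and for $L\in\mathcal F$, we put

$$d^-\varphi(x;h)=\liminf_{t\downarrow0}t^{-1}(\varphi(x+th)-\varphi(x)),$$

$$\partial^-\varphi(x)=\{x^*\in X^*:\langle x^*,h\rangle\le d^-\varphi(x;h)\ \ \forall h\in X\},$$

$$\partial^-_{\varepsilon,L}\varphi(x)=\{x^*\in X^*:\langle x^*,h\rangle\le d^-\varphi(x;h)+\varepsilon\|h\|\ \ \forall h\in L\}.$$

Note that $0\in\partial^-\varphi(x)$ at a local minimum.

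**DEFINITION 1.1:** ([5]; see [9, Proposition 1.6].) The approximate subdifferential of a function $\varphi$ which is Lipschitz at $\bar x$ is

$$\partial_A\varphi(\bar x)=\bigcap_{L\in\mathcal F}\ \limsup_{x\to\bar x,\ \varepsilon\downarrow0}\partial^-_{\varepsilon,L}\varphi(x),$$

where the upper limit consists of weak-star limits of nets.

**DEFINITION 1.2:** Let $\varphi$ be Lipschitz at $\bar x$, $L\in\mathcal F$ and $\sigma>0$. We call $(L,\sigma)$ a *descent pair* for $\varphi$ at $\bar x$ if some $r>0$ has the following property. For every compact set $Q\subset\bar x+rB_X$ and every $\delta>0$ there is a continuous $\eta\colon Q\times[0,r]\to L$ with

$$\|\eta(x,t)\|\le t\qquad\text{and}\qquad\varphi(x+\eta(x,t))\le\varphi(x)-\sigma t+\delta.\tag{1.1}$$

We denote by $\partial_W\varphi(\bar x)$ the set of $x^*\in X^*$ such that $\varphi-x^*$ has no descent pair at $\bar x$.

This combines the weak slope of metric critical point theory [2, 8] with Ioffe's use of finite dimensional subspaces. A related homological subdifferential in finite dimensions is due to Vichery [18].

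**PROPOSITION 1.3.** *Let $\varphi$ be Lipschitz at $\bar x$.*

(a) *$\partial_A\varphi(\bar x)\subset\partial_W\varphi(\bar x)\subset\partial_c\varphi(\bar x)$.*

(b) *If $(L,\sigma)$ is a descent pair for $\varphi-x^*$ and $\|(u^*-x^*)|_L\|<\sigma/2$, then $(L,\sigma/2)$ is one for $\varphi-u^*$. Hence $\partial_W\varphi(\bar x)$ is weak-star compact.*

(c) *If $\varphi(x_1,x_2)=\varphi_1(x_1)+\varphi_2(x_2)$, then $\partial_W\varphi(\bar x)\subset\partial_W\varphi_1(\bar x_1)\times\partial_W\varphi_2(\bar x_2)$.*

PROOF: In (a) it suffices to consider the functional $0$. If $0\notin\partial_c\varphi(\bar x)$, Clarke's directional derivative is negative at some unit vector $h$, and $\eta(x,t)=th$ gives a descent pair.

Now let $(L,\sigma)$ be a descent pair and let $x$ be near $\bar x$. Taking $\delta=t^2$, we find $l_t\in tB_L$ with $\varphi(x+l_t)\le\varphi(x)-\sigma t+t^2$. A cluster point $h\in B_L$ of $l_t/t$ as $t\downarrow0$ satisfies $d^-\varphi(x;h)\le-\sigma$. Every $u^*\in\partial^-_{\varepsilon,L}\varphi(x)$ therefore has $\|u^*|_L\|\ge\sigma-\varepsilon$, and so $0\notin\partial_A\varphi(\bar x)$.

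Part (b) follows from (1.1) and (a). For (c), deform one variable and leave the other fixed. ∎

REMARKS.

(1) By (a), $\partial_W$ is the usual subdifferential for continuous convex functions and the derivative for $C^1$ functions.

(2) Let $X$ be finite dimensional. Suppose that near $\bar x$ the function $\varphi$ is a uniform limit of $C^1$ functions whose gradients stay at distance more than $\sigma>0$ from $x^*$. Their pseudo-gradient flows show that $x^*\notin\partial_W\varphi(\bar x)$. Thus $\partial_W$ is bounded by the approximations which define Warga's derivate containers [19].

(3) The set $\partial_W\varphi(\bar x)$ need not be convex. The mapping $H(z)=ze^{i\log|z|}$ of $\mathbb C=\mathbb R^2$ and its inverse are $2$-Lipschitz. For $\varphi=\operatorname{Re}H$, the deformation $\eta(z,t)=H^{-1}(H(z)-t/2)-z$ shows that $0\notin\partial_W\varphi(0)$. But $\varphi$ has zeros arbitrarily near $0$ on every open ray from $0$. Hence $0\in\partial_c\varphi(0)=\operatorname{co}\partial_A\varphi(0)$.

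The next lemma is a form of Lebesgue's covering theorem. Its proof is the cup product argument of Lusternik and Schnirelmann; compare [10].

**LEMMA 1.4.** *For $1\le n\le N$, let $L_n$ be a normed space of finite dimension $d_n\ge1$, let $T_n>0$, and let $B_n=(T_n+1)B_{L_n}$. Let $A_1,\dots,A_N$ be an open cover of $B=B_1\times\dots\times B_N$ such that*

$$A_n\supset O_n:=\{x\in B:\|x_n\|>T_n\}.$$

*Then there are an index $n$, a compact polyhedron $Z$ of dimension at most $d_n$ and a continuous $\zeta\colon Z\to A_n$ with the following property: every continuous $s\colon Z\to T_nB_{L_n}$ agrees at some point with the $n$th component $\zeta_n$ of $\zeta$.*

PROOF: We use singular homology and cohomology with coefficients in $\mathbb Z/2$ (see [4]). Let $\tau_n\in H^{d_n}(B,O_n)$ be the pull-back, under $x\mapsto x_n$, of the generator of $H^{d_n}(L_n,L_n\setminus\{0\})$. By the Künneth formula, $\tau_1\smile\dots\smile\tau_N\ne0$ in $H^*(B,\bigcup O_n)$.

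Suppose that each $\tau_n$ restricts to zero on $(A_n,O_n)$. By the exact sequence of the triple, $\tau_n$ comes from $H^{d_n}(B,A_n)$. The product then comes from $H^*(B,\bigcup A_n)=0$, which is impossible.

So for some $n$ there is a relative $d_n$-cycle of $(A_n,O_n)$ on which $\tau_n$ does not vanish. Its simplices and their faces form a finite complex $Z$ of dimension $d_n$, with a natural mapping $\zeta\colon Z\to A_n$. Those which lie in $O_n$ form a subcomplex $Z'$. The mapping

$$\zeta_n\colon(Z,Z')\to(L_n,L_n\setminus\{0\})$$

is nonzero in homology. For $s$ as in the statement, $\zeta_n-ts$, $0\le t\le1$, is a homotopy of mappings of these pairs. Hence $\zeta_n-s$ is nonzero in homology and must take the value $0$. ∎

Recall that $Y$ is an Asplund space when each of its separable subspaces has a separable dual. Two known theorems will be needed in Section 3.

**THEOREM 1.5.** [13] *A Lipschitz real function on an Asplund space is Fréchet differentiable at some point.*

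Let $\Omega=\{0,1\}^{\mathbb N}$. For a finite binary word $s$, let $|s|$ be its length and let $\chi_s$ be the indicator function of the set of $\kappa\in\Omega$ which begin with $s$.

**THEOREM 1.6.** [15, Theorem 1] *Let $V$ be a separable Banach space with nonseparable dual. There are a weak-star homeomorphism $\kappa\mapsto v^*_\kappa$ of $\Omega$ into the unit sphere of $V^*$ and vectors $v_s\in2B_V$ such that*

$$\sum_s\ \sup_{\kappa\in\Omega}|\langle v_\kappa^*,v_s\rangle-\chi_s(\kappa)|<\infty.$$

## 2. The main result

**DEFINITION 2.1:** Let $F\colon X\to Y$ be Lipschitz at $\bar x$ and put $F_t(h)=t^{-1}(F(\bar x+th)-F(\bar x))$. We call $P\colon X\to Y$ a *tangent mapping* of $F$ at $\bar x$ if there is a net of positive numbers $t_i\to0$ such that $\|F_{t_i}(h)-P(h)\|\to0$ for every $h\in X$.

REMARKS.

(1) A Lipschitz constant of $F$ near $\bar x$ is a global one for $P$, and the convergence is uniform on compact sets.

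(2) If $F$ is directionally differentiable at $\bar x$, then $F'(\bar x;\cdot)$ is a tangent mapping. This applies to $x\mapsto|x|$ on $L^p[0,1]$, $1\le p<\infty$. That mapping is not strongly compactly Lipschitzian at $0$, since $t^{-1}(|tr_n+t|-|tr_n|)=r_n$ for the Rademacher functions $r_n$.

(3) Suppose that for each $h$ the distance from $F_t(h)$ to some compact set tends to $0$ with $t$. Then $F_t$ converges pointwise along every ultrafilter on $(0,\infty)$ tending to $0$. So strongly compactly Lipschitzian mappings have tangent mappings. Likewise, a real function which is Lipschitz at a point has a tangent function there along a subnet of any given net of scales.

**DEFINITION 2.2:** Let $E$ be a normed space, $L$ a finite dimensional subspace and $\sigma>0$. A continuous function $\varphi\colon E\to\mathbb R$ is *$(L,\sigma)$-deformable* if, for every compact $Q\subset E$ and all $T,\delta>0$, there is a continuous $\eta\colon Q\times[0,T]\to L$ satisfying (1.1).

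**LEMMA 2.3.** *Let $\varphi$ be Lipschitz at $\bar x$, with a tangent function $\psi$ and a descent pair $(L,\sigma)$ at $\bar x$. Then $\psi$ is $(L,\sigma)$-deformable. If $X_0$ is dense in $X$, then $\psi$ is also $(L',\sigma/4)$-deformable for some $L'$ spanned by finitely many points of $X_0$.*

PROOF: Let $r$ be as in Definition 1.2, and let $Q$, $T$ and $\delta$ be given. Choose $\tau=t_i$ such that $\tau Q\subset rB_X$, $\tau T\le r$ and $|\varphi_\tau-\psi|\le\delta/3$ on $Q+TB_L$. Let $\eta$ be a deformation for $\varphi$ on $\bar x+\tau Q$ with tolerance $\tau\delta/3$. Then

$$\tilde\eta(h,t)=\tau^{-1}\eta(\bar x+\tau h,\tau t)$$

satisfies (1.1) for $\psi$.

Let $k$ be a Lipschitz constant of $\psi$, and take $\varepsilon\in(0,1]$ with $k\varepsilon\le\sigma/2$. Approximating a basis of $L$ by points of $X_0$ gives $L'$ and a linear $J\colon L\to L'$ with $\|Jl-l\|\le\varepsilon\|l\|$. The deformations $J\tilde\eta(h,t/2)$ prove the second assertion. ∎

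In the following minimax theorem neither the subspace nor the rate of descent is uniform in the parameter. The device of treating countably many classes of parameters in succession is familiar from selection theory; see [17]. Lemma 1.4 is what makes the error for each class independent of the number of classes.

**THEOREM 2.4.** *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $E$ be a normed space. Let $\Phi\colon K\times E\to\mathbb R$ be continuous, and concave in its first variable. Let $\mathcal L$ be a countable family of finite dimensional subspaces of $E$. Suppose that for each $p\in K$ the function $\Phi(p,\cdot)$ is $(L,\sigma)$-deformable for some $L\in\mathcal L$ and some $\sigma>0$. Then*

$$\inf_{x\in E}\ \max_{p\in K}\Phi(p,x)=-\infty.$$

PROOF: No function is $(\{0\},\sigma)$-deformable, so we may assume $\{0\}\notin\mathcal L$. Enumerate as $(L_n,\sigma_n)$, $n\ge1$, the pairs with $L_n\in\mathcal L$ and $\sigma_n$ a positive rational. Let $K_n$ be the set of $p$ for which $\Phi(p,\cdot)$ is $(L_n,\sigma_n)$-deformable. These sets cover $K$. Fix $a>0$ and put

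$$d_n=\dim L_n,\qquad T_n=a/\sigma_n,\qquad \delta_n=\frac{2^{-n}}{3(d_n+1)},$$

$$B_n=(T_n+1)B_{L_n},\qquad Q_n=B_1+\dots+B_n.$$

Since $Q_n$ is compact, the sets

$$U_n(q)=\Big\{p\in K:\max_{Q_n}|\Phi(p,\cdot)-\Phi(q,\cdot)|<\delta_n\Big\},\qquad U_n=\bigcup_{q\in K_n}U_n(q)$$

are open, and $K_n\subset U_n$. Hence $K=U_1\cup\dots\cup U_N$ for some $N$. Let $\alpha_1,\dots,\alpha_N$ be a continuous partition of unity on $K$ with $\operatorname{supp}\alpha_n\subset U_n$.

For $x\in B=B_1\times\dots\times B_N$ write $S_0x=0$ and $S_nx=x_1+\dots+x_n$. There is a continuous $m\colon B\to K$ such that

$$\Phi(m(x),S_Nx)\ge\max_{p\in K}\Phi(p,S_Nx)-1.\tag{2.1}$$

Indeed, near each point of $B$ a constant $m$ will do. By concavity, finitely many of these constants can be combined by a partition of unity.

Let $A_n$ be the open subset of $B$ on which at least one of the following two inequalities fails:

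$$\|x_n\|\le T_n,\qquad \Phi(m(x),S_nx)\le\Phi(m(x),S_{n-1}x)-a\,\alpha_n(m(x))+2^{-n}.\tag{2.2}$$

We claim that $A_1,\dots,A_N$ do not cover $B$. Suppose that they do, and take $n$, $Z$ and $\zeta$ from Lemma 1.4. For $z\in Z$ put

$$p(z)=m(\zeta(z)),\qquad b(z)=S_{n-1}\zeta(z),\qquad \alpha(z)=\alpha_n(p(z)).$$

The sets $p^{-1}(U_n(q))$, $q\in K_n$, together with $p^{-1}(K\setminus\operatorname{supp}\alpha_n)$, form an open cover of $Z$. The barycentric coordinates of a fine triangulation give a finite partition of unity $(\beta_j)$ subordinate to this cover. At most $d_n+1$ of the $\beta_j$ are nonzero at any point.

Discard the $\beta_j$ for which $\alpha\beta_j\equiv0$, and number the others $1,\dots,J$. Then $\sum_{j\le J}\alpha\beta_j=\alpha$. For each $j\le J$ there is $q_j\in K_n$ such that $p(z)\in U_n(q_j)$ whenever $\beta_j(z)>0$. Let $\eta_j\colon Q_n\times[0,T_n]\to L_n$ be a deformation for $\Phi(q_j,\cdot)$ with rate $\sigma_n$ and tolerance $\delta_n$. Define

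$$s_0(z)=0,\qquad s_j(z)=s_{j-1}(z)+\eta_j\big(b(z)+s_{j-1}(z),\ T_n\alpha(z)\beta_j(z)\big).$$

By induction, $\|s_j(z)\|\le T_n\sum_{i\le j}\beta_i(z)\le T_n$. Thus $b(z)+s_j(z)\in Q_n$, and the $s_j$ are well defined and continuous.

If $\beta_j(z)=0$, then $s_j(z)=s_{j-1}(z)$. Otherwise (1.1) and the choice of $q_j$ give

$$\Phi(p(z),b(z)+s_j(z))\le\Phi(p(z),b(z)+s_{j-1}(z))-a\,\alpha(z)\beta_j(z)+3\delta_n.$$

The second case occurs for at most $d_n+1$ indices. Therefore

$$\Phi(p(z),b(z)+s_J(z))\le\Phi(p(z),b(z))-a\,\alpha(z)+2^{-n}.$$

By Lemma 1.4, $s_J(z)=\zeta_n(z)$ for some $z$. The point $x=\zeta(z)$ then satisfies (2.2), although it belongs to $A_n$. This proves the claim.

Consequently some $x\in B$ satisfies (2.2) for all $n\le N$. Adding these inequalities and using (2.1), we obtain

$$\max_{p\in K}\Phi(p,S_Nx)\le\max_{p\in K}\Phi(p,0)-a+2.$$

Since $a$ is arbitrary, the theorem follows. ∎

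**THEOREM 2.5.** *Let $X$ be separable and let $Y$ be any Banach space. Let $F\colon X\to Y$ be Lipschitz at $\bar x$ and have a tangent mapping there, and let $f$ be Lipschitz at $\bar y=F(\bar x)$. Then*

$$\partial^-(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Wf(\bar y)}\partial_W(y^*\circ F)(\bar x).$$

*In particular, if $\bar x$ is a local minimum of $f\circ F$, then (1) holds for $\partial_W$ and for $\partial_c$.*

PROOF: Let $k>0$ be a Lipschitz constant of $f$ near $\bar y$. After passing to a subnet, we have a tangent mapping $P$ of $F$ at $\bar x$ and a tangent function $\psi$ of $f$ at $\bar y$ along the same net. Then $\psi\circ P$ is a tangent function of $f\circ F$. Hence every $x^*\in\partial^-(f\circ F)(\bar x)$ satisfies

$$\psi(P(h))\ge\langle x^*,h\rangle\qquad\text{for all }h\in X.\tag{2.3}$$

Fix such an $x^*$. Give $K=kB_{Y^*}$ the weak-star topology, let $E=X\times Y$ with the sum norm, and put

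$$\Phi(y^*,(h,v))=\big[\langle y^*,P(h)\rangle-\langle x^*,h\rangle\big]+\big[\psi(v)-\langle y^*,v\rangle\big].\tag{2.4}$$

This function is continuous on $K\times E$ and affine in $y^*$. Since $\psi$ is $k$-Lipschitz, (2.3) gives

$$\max_{y^*\in K}\Phi(y^*,(h,v))=\psi(v)+k\|P(h)-v\|-\langle x^*,h\rangle\ge0.\tag{2.5}$$

Let $S=\partial_Wf(\bar y)$, a compact subset of $K$. Suppose that $x^*\notin\partial_W(z^*\circ F)(\bar x)$ for every $z^*\in S$. We shall verify the hypothesis of Theorem 2.4, which contradicts (2.5).

Let $X_0$ be a countable dense subset of $X$. Let $Y_0$ be the closed linear span of $P(X)$, which is separable. Let $\tilde S$ be the set of elements of $K$ which agree on $Y_0$ with an element of $S$.

If $y^*\in\tilde S$, the first bracket in (2.4) is a tangent function of $z^*\circ F-x^*$ for some $z^*\in S$. By Lemma 2.3 it is deformable along one of the countably many subspaces spanned by finite subsets of $X_0$.

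Restriction to $Y_0$ maps $K$ continuously into the weak-star metrisable space $kB_{Y_0^*}$, and $\tilde S$ is the inverse image of a compact set. Hence $K\setminus\tilde S$ is a countable union of compact sets. It is also disjoint from $S$. By Proposition 1.3(b), it is covered by countably many open sets on each of which the functions $f-y^*$ have a common descent pair at $\bar y$. So, by Lemma 2.3, for $y^*\in K\setminus\tilde S$ the second bracket in (2.4) is deformable along one of countably many subspaces of $Y$.

The two brackets depend on different variables, so a deformation of either one is a deformation of their sum. The hypothesis of Theorem 2.4 is therefore satisfied. ∎

**COROLLARY 2.6.** *Let $X$ be separable and let $\bar x$ be a local solution of $(\mathcal P)$. Suppose that $g$ and $G$ are Lipschitz at $\bar x$, that $G$ has a tangent mapping there, and that for some $a>0$ and all $x$ near $\bar x$*

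$$d(x,C\cap G^{-1}(D))\le a\,\big(d(x,C)+d(G(x),D)\big).$$

*Then there are $k>0$ and $y^*\in k\,\partial_Wd(\cdot,D)(G(\bar x))$ such that*

$$0\in\partial_Wg(\bar x)+\partial_W(y^*\circ G)(\bar x)+k\,\partial_Wd(\cdot,C)(\bar x).$$

PROOF: Put $F(x)=(x,x,G(x))$ and $f(x_1,x_2,y)=g(x_1)+kd(x_2,C)+kd(y,D)$. By exact penalisation [1, Proposition 2.4.3], $\bar x$ is a local minimum of $f\circ F$ when $k$ is large. Apply Theorem 2.5 and Proposition 1.3(c). ∎

For infinitely many inequality constraints we obtain a Fritz John rule without any qualification condition.

**COROLLARY 2.7.** *Let $X$ be separable and let $T$ be a compact Hausdorff space. Let $g\colon X\to\mathbb R$ and $G\colon X\to C(T)$ be Lipschitz at $\bar x$, and let $G$ have a tangent mapping there. Suppose that $\bar x$ locally minimises $g$ subject to $G(x)\le0$. Then there are $\lambda\ge0$ and a nonnegative Radon measure $\mu$, carried by $\{t:G(\bar x)(t)=0\}$, such that $\lambda+\mu(T)=1$ and*

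$$0\in\partial_W\Big(\lambda g+\int_TG(\cdot)(t)\,d\mu(t)\Big)(\bar x).$$

PROOF: Apply Theorem 2.5 to $F=(g,G)$ and the convex function $f(s,y)=\max\{s-g(\bar x),\max_Ty\}$. ∎

The following examples show that $\partial^-$ cannot be replaced by $\partial_A$ on the left side of Theorem 2.5, and that neither the tangent mapping nor the separability can be omitted. We write $e_n$ for the unit vectors and $\pi_n(s)=(1-|s-n|)^+$ for $n\ge0$.

**EXAMPLE 2.8:** Let $f$ be the norm of $\ell^2$ and let $F(t)=\sum_{n\ge2}(4^{-n}-|t-2^{-n}|)^+e_n$ for $t\in\mathbb R$. Then $F$ is Lipschitz and $F'(0)=0$. Every $y^*\circ F$ is strictly differentiable at $0$ with derivative $0$, whereas $1\in\partial_A(f\circ F)(0)$.

**EXAMPLE 2.9:** For $0<t\le1$ let $u(t)=\sum_n\pi_n(\log(1/t))e_n\in\ell^2$. Put $F(t)=(t,2|t|u(|t|))$, $F(0)=0$, and $f(s,y)=s+\|y\|$. Then $F$ is Lipschitz at $0$, and $f\circ F\ge0$ because $\|u(t)\|\ge1/2$. Both $u(t)$ and $tu'(t)$ tend weakly to $0$ as $t\downarrow0$. Hence $\partial_c(y^*\circ F)(0)=\{1\}$ for every $y^*\in\partial_cf(0)=\{1\}\times B_{\ell^2}$.

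**EXAMPLE 2.10:** Partition $\mathbb N$ into finite sets $J_n$, $n\ge0$, with $|J_n|\ge2\exp(16(n+1))$. Let $\Gamma=\prod_nJ_n$, $X=\ell^1(\Gamma)$ and $Y=\ell^1$. Let $f$ be the support function of the weak-star compact convex set

$$K=\Big\{y^*\in[0,1]^{\mathbb N}:\sum_{j\in J_n}y^*_j\ge|J_n|/2\ \text{ for all }n\Big\}.$$

The curves $c_\gamma(s)=\sum_n\pi_n(s)e_{\gamma(n)}$, $s\ge0$, have norm $1$ and are $2$-Lipschitz. For finitely supported $x$ put

$$F(x)=\sum_{x_\gamma\ne0}x_\gamma c_\gamma(s_\gamma),\qquad s_\gamma=\tfrac1{16}\log\frac{\|x\|}{|x_\gamma|}.$$

Along a segment of such vectors with velocity $h$, the derivative of $F$ differs almost everywhere from $\sum h_\gamma c_\gamma(s_\gamma)$ by a vector of norm at most

$$\sum_\gamma\frac{|x_\gamma|}{8}\Big(\frac{\|h\|}{\|x\|}+\frac{|h_\gamma|}{|x_\gamma|}\Big)\le\frac{\|h\|}4.$$

So $F$ extends to a positively homogeneous Lipschitz mapping on $X$, which is its own tangent mapping at $0$.

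An index $\gamma$ contributes to the coordinates in $J_n$ only if $|x_\gamma|>\exp(-16(n+1))\|x\|$. Thus, for finitely supported $x$, the vector $F(x)$ vanishes on at least half of each $J_n$, and some element of $K$ annihilates it. By density, $f\circ F\ge0$ on $X$.

On the other hand, given $y^*\in K=\partial_cf(0)$, choose $\gamma$ with $y^*_{\gamma(n)}\ge1/2$ for all $n$. Then $y^*\circ F$ increases everywhere at rate at least $1/4$ in the direction $e_\gamma$. Hence $0\notin\partial_c(y^*\circ F)(0)$.

## 3. The case of the approximate subdifferential

We now determine the spaces $Y$ for which $\partial_W$ can be replaced by $\partial_A$.

**LEMMA 3.1.** *Let $\varphi$ be Lipschitz at $\bar x$ with tangent function $\psi$. Suppose that for each $\varepsilon>0$ there are $h\in X$ and $\rho>0$ such that $\psi\ge\psi(h)-\varepsilon\rho$ on $h+\rho B_X$. Then $0\in\partial_A\varphi(\bar x)$.*

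PROOF: Fix $L\in\mathcal F$ and $\varepsilon>0$, and take the corresponding $h$ and $\rho$. There are arbitrarily small $t$ with $|\varphi_t-\psi|\le\varepsilon\rho$ on $h+\rho B_L$. For such $t$, the function $l\mapsto\varphi_t(h+l)+4\varepsilon\|l\|$ is larger on the boundary of $\rho B_L$ than at $0$. It therefore attains its minimum on $\rho B_L$ at an interior point $l$. This gives $0\in\partial^-_{4\varepsilon,L}\varphi(\bar x+t(h+l))$, and the conclusion follows from Definition 1.1. ∎

**PROPOSITION 3.2.** *If $Y$ is not an Asplund space, there are a positively homogeneous Lipschitz mapping $F\colon\mathbb R^3\to Y$ and a continuous sublinear function $f$ on $Y$ such that $f\circ F\ge0$ and*

$$0\notin\partial_A(y^*\circ F)(0)\qquad\text{for every }y^*\in\partial_Af(0).$$

PROOF: (1) *A family of functions on a cylinder.* We use coordinates $(\theta,w)\in(\mathbb R/\mathbb Z)\times\mathbb R$, and $|\theta|$ denotes the distance to $0$ in $\mathbb R/\mathbb Z$. Let $\lambda$ equal $1$ on $[0,4]$, vanish on $[8,\infty)$ and be affine on $[4,8]$. For $\kappa\in\Omega$ and $w\ge0$ put

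$$e(\kappa)=\sum_{j\ge1}\kappa_j2^{-j},\qquad\rho_\kappa(w)=\sum_{j\ge1}\kappa_j2^{-j}\lambda(2^jw).$$

The terms of $\rho_\kappa$ vary on nonoverlapping intervals, so $\rho_\kappa$ is $\frac14$-Lipschitz. Also $\rho_\kappa(0)=e(\kappa)$. For $w\ge2^{2-n}$, the value $\rho_\kappa(w)$ depends only on the first $n$ digits of $\kappa$.

Let $g_\kappa=0$ for $w\le0$, and for $w>0$ let

$$g_\kappa(\theta,w)=\min\{2w,\ (3w-|\theta-\rho_\kappa(w)|)^+\}.$$

Put $G_\kappa=g_\kappa-w$. Then $G_\kappa=-w$ for $w\le0$, while

$$G_\kappa=\max\big\{-w,\ \min\{w,\ 2w-|\theta-\rho_\kappa(w)|\}\big\}\qquad(w>0).\tag{3.1}$$

We note two consequences. First, $G_\kappa=w$ when $|\theta-e(\kappa)|\le w/2$. Second, $G_\kappa/w$ is nondecreasing in $w>0$, because $|\theta-\rho_\kappa(w)|/w$ decreases wherever it is at least $1$.

For a finite word $s$, define $e(s)$ and $g_s$ by appending zeros to $s$. Let $(b_n)_{n\ge0}$ be the piecewise affine partition of unity on $(0,\infty)$ with nodes $2^{3-n}$, where $b_n(2^{3-n})=1$ and $b_0=1$ on $[8,\infty)$. For $w>0$ put $a_s(\theta,w)=b_{|s|}(w)g_s(\theta,w)$, and put $a_s=0$ for $w\le0$. Since $w\ge2^{2-n}$ on the support of $b_n$,

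$$g_\kappa=\sum_s\chi_s(\kappa)\,a_s.$$

If $|s|=n\ge1$, then on the support of $a_s$ we have $2^{2-n}\le w\le2^{4-n}$ and $|\theta-e(s)|\le4w$. The points $e(s)$ with $|s|=n$ are spaced $2^{-n}$ apart. Moreover $0\le g_s\le2w$ and $w|b_n'(w)|\le2$. Consequently the family $(a_s)$ is locally finite on $\{w>0\}$, and there is an absolute constant $M$ such that

$$\sum_s a_s\le Mw,\qquad\sum_s\operatorname{lip}a_s\le M\qquad(w>0),\tag{3.2}$$

where lip denotes the local Lipschitz constant at the point considered.

(2) *Transfer to $Y$.* Take a separable closed subspace $V\subset Y$ with nonseparable dual. Write $V=V_0\oplus\operatorname{span}\{u_0,u_1,u_2\}$, where $V_0$ is closed and the $u_i$ are independent unit vectors. Then $V_0^*$ is nonseparable, and we apply Theorem 1.6 to $V_0$.

The errors in that theorem tend to $0$ as the words get longer. So we can choose words $t(s)$ inductively such that $t(s0)$ and $t(s1)$ are incomparable extensions of $t(s)$, and the error at $t(s)$ is at most $2^{-|s|}/(64M)$. Keeping only this subtree and relabelling, we have vectors $v_s\in2B_{V_0}$ and a bounded weak-star continuous family $(v_\kappa^*)$ with

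$$|\langle v_\kappa^*,v_s\rangle-\chi_s(\kappa)|\le2^{-|s|}/(64M).\tag{3.3}$$

Extend $v^*_\kappa$ to $V$ by giving it the values $1$, $\cos2\pi e(\kappa)$, $\sin2\pi e(\kappa)$ at $u_0,u_1,u_2$. Replace $v_\emptyset$ by $u_0$, so that the error for the empty word is zero. Let $y_\kappa^*\in Y^*$ be norm-preserving extensions, and put

$$f(y)=\sup_\kappa\langle y^*_\kappa,y\rangle,\qquad H=\sum_sa_sv_s.$$

By (3.2), $H$ is Lipschitz on the cylinder. It vanishes for $w\le0$ and equals $2wu_0$ for $w\ge8$. For $x=(x_1,x_2,z)$ with $(x_1,x_2)=r(\cos2\pi\theta,\sin2\pi\theta)$, define

$$F(x)=rH(\theta,z/r)-(z+r)u_0+x_1u_1+x_2u_2,$$

the first term being $2z^+u_0$ when $r=0$. This mapping is positively homogeneous and locally Lipschitz away from $0$, hence Lipschitz. On the axis $r=0$ it equals $|z|u_0$. Off the axis, $\langle y^*_\kappa,F(x)\rangle=r\varphi_\kappa(\theta,z/r)$, where

$$\varphi_\kappa=G_\kappa-o_\kappa+R_\kappa,\qquad o_\kappa(\theta)=1-\cos2\pi(\theta-e(\kappa))\ge8|\theta-e(\kappa)|^2,$$

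and $R_\kappa=\sum_s(\langle v_\kappa^*,v_s\rangle-\chi_s(\kappa))a_s$. The remainder $R_\kappa$ vanishes unless $0<w<8$. Since $2^{-|s|}\le w$ on the support of $a_s$, (3.2) and (3.3) give

$$|R_\kappa|\le w^2/64,\qquad\operatorname{lip}R_\kappa\le w/64\qquad(w>0).\tag{3.4}$$

Given $(\theta,w)$, choose $\kappa$ with $e(\kappa)=\theta$ modulo $1$. Then $\varphi_\kappa(\theta,w)=|w|+R_\kappa\ge0$. Hence $f\circ F\ge0$.

Now fix $y^*\in\partial_Af(0)$, which is the weak-star closed convex hull of the $y_\kappa^*$. Since $\kappa\mapsto v_\kappa^*$ is weak-star continuous, $y^*|_V=\int v^*_\kappa\,d\mu(\kappa)$ for a probability measure $\mu$ on $\Omega$. Thus $\Psi=y^*\circ F$ equals $|z|$ on the axis and $r\varphi(\theta,z/r)$ elsewhere, with $\varphi=\int\varphi_\kappa\,d\mu$.

(3) *Descent near the zeros of $\varphi$.* We claim that if $\varphi(\theta_0,w_0)=0$, there is $c>0$ such that at every point near $(\theta_0,w_0)$

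$$d^-\varphi(\,\cdot\,;\xi)\le-c\qquad\text{for some }\xi\in\mathbb R^2\text{ with }\|\xi\|\le5.\tag{3.5}$$

If $w_0<0$, take $\xi=(0,1)$.

Suppose that $w_0>0$. Then $w_0<8$, since $\varphi\ge w-2$ for $w\ge8$. Put $m(w)=\exp(w/16)/w$. For $0<w<8$ we have $1/(2w)\le1/w-1/16\le1/w$. The monotonicity of $G_\kappa/w$ and (3.4) give, for every $\theta$ and almost every $w\in(0,8)$,

$$\exp(-w/16)\,\frac{\partial(m\varphi_\kappa)}{\partial w}\ \ge\ \frac{G_\kappa}{16w}+\frac{4|\theta-e(\kappa)|^2}{w^2}-\frac1{32}\ \ge\ \frac1{32}.$$

For the last inequality, use $G_\kappa=w$ if $|\theta-e(\kappa)|\le w/2$, and $G_\kappa\ge-w$ otherwise. So $m\varphi_\kappa-w/32$ is nondecreasing in $w\in(0,8)$, and the same holds for $m\varphi-w/32$. It follows that

$$m\,d^-\varphi(\,\cdot\,;(0,-1))\le-\tfrac1{32}+|m'\varphi|,$$

which gives (3.5) near a zero of $\varphi$.

Suppose finally that $w_0=0$. Then $\int o_\kappa(\theta_0)\,d\mu=0$, so $\mu$ is carried by those $\kappa$ with $e(\kappa)=\theta_0$ modulo $1$. For these $\kappa$ we have $|\rho_\kappa(w)-\theta_0|\le w/4$ when $w\ge0$. Consider a point $(\theta,w)$ near $(\theta_0,0)$. There are two cases.

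If $|\theta-\theta_0|<2w$, then locally $G_\kappa=\min\{w,2w-|\theta-\rho_\kappa(w)|\}$. This decreases at rate at least $1$ in the direction $\xi=(0,-1)$.

If $|\theta-\theta_0|\ge2w$, take $\xi=(\pm4,1)$ with the sign of $\theta-\theta_0$ (either sign if $\theta=\theta_0$). The inequality $|\theta-\theta_0|\ge2w$ persists along a short segment in this direction. On that segment, $G_\kappa=-w$ where $w\le0$, and $G_\kappa=\max\{-w,2w-|\theta-\rho_\kappa(w)|\}$ where $w>0$. Since $|\theta-\rho_\kappa(w)|$ grows at rate at least $15/4$, $G_\kappa$ again decreases at rate at least $1$.

In both cases $\xi$ does not depend on $\kappa$. The Lipschitz constants of $o_\kappa$ and $R_\kappa$ on shrinking neighbourhoods of $(\theta_0,0)$ tend to $0$, uniformly for these $\kappa$. So (3.5) holds with $c=1/2$.

(4) *Conclusion.* Suppose that $0\in\partial_A\Psi(0)$. Then there are $x^j\in\mathbb R^3$ and $\varepsilon_j\to0$ with

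$$d^-\Psi(x^j;h)\ge-\varepsilon_j\|h\|\qquad\text{for all }h.\tag{3.6}$$

The mean of $\varphi(\theta,0)$ over $\theta$ is $-1$, so $\Psi$ takes a negative value. Hence $x^j\ne0$ for large $j$. By homogeneity and compactness we may assume that $\|x^j\|=1$ and $x^j\to x$.

Taking $h=\pm x^j$ in (3.6) gives $|\Psi(x^j)|\le\varepsilon_j$, so $\Psi(x)=0$. Thus $x$ is off the axis and corresponds to a zero of $\varphi$. Since $(r,\theta,w)$ are smooth coordinates near $x$, (3.6) contradicts (3.5). ∎

The implication (i) ⇒ (ii) below uses the classical idea of obtaining a multiplier from a derivative of the optimal value function (see [14]), applied here to the tangent problem.

**THEOREM 3.3.** *For a Banach space $Y$ the following are equivalent.*

(i) *$Y$ is an Asplund space.*

(ii) *For every Banach space $X$, every $F\colon X\to Y$ which is Lipschitz at $\bar x$ and has a tangent mapping there, and every $f$ which is Lipschitz at $\bar y=F(\bar x)$,*

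$$\partial^-(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(\bar y)}\partial_A(y^*\circ F)(\bar x).$$

(iii) *Whenever $F\colon\mathbb R^3\to Y$ is Lipschitz and positively homogeneous, $f$ is continuous and sublinear, and $f\circ F\ge0$, there is $y^*\in\partial_Af(0)$ with $0\in\partial_A(y^*\circ F)(0)$.*

PROOF: Assertion (iii) is a special case of (ii), and it implies (i) by Proposition 3.2.

Assume (i) and let $x^*\in\partial^-(f\circ F)(\bar x)$. Take $P$ and $\psi$ satisfying (2.3), whose derivation did not use separability, and let $k>0$ be a Lipschitz constant for both. The function

$$v(u)=\inf_{h\in X}\{\psi(P(h)+u)-\langle x^*,h\rangle\}$$

is finite and $k$-Lipschitz on $Y$. By Theorem 1.5 it has a Fréchet derivative $y^*$ at some point $u$. Given $\varepsilon>0$, choose $\rho>0$ such that

$$v(u+y)\ge v(u)+\langle y^*,y\rangle-\varepsilon\rho\qquad(\|y\|\le\rho).\tag{3.7}$$

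Then choose $h$ such that $b=P(h)+u$ satisfies $\psi(b)-\langle x^*,h\rangle\le v(u)+\varepsilon\rho$.

Since $v(u+y)\le\psi(b+y)-\langle x^*,h\rangle$, (3.7) gives

$$\psi(b+y)-\psi(b)-\langle y^*,y\rangle\ge-2\varepsilon\rho\qquad(\|y\|\le\rho).$$

Next let $\|l\|\le\rho/k$ and $y=P(h)-P(h+l)$. Then $\|y\|\le\rho$ and $v(u+y)\le\psi(b)-\langle x^*,h+l\rangle$. So (3.7) gives

$$\langle y^*,P(h+l)-P(h)\rangle-\langle x^*,l\rangle\ge-2\varepsilon\rho\qquad(\|l\|\le\rho/k).$$

The functional $y^*$ does not depend on $\varepsilon$. Lemma 3.1, applied to $f-y^*$ and to $y^*\circ F-x^*$, now yields $y^*\in\partial_Af(\bar y)$ and $x^*\in\partial_A(y^*\circ F)(\bar x)$. ∎
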